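\documentclass[reqno]{amsart}
\usepackage{amssymb,enumerate}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\W}{\mathrm{W}}
\newcommand{\Lone}{\mathrm{L}^1}
\newcommand{\fm}{\mathfrak{m}}
\newcommand{\fn}{\mathfrak{n}}
\newcommand{\fe}{\mathfrak{e}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\eps}{\varepsilon}

\title[Irreducible networks need not be a manifold]{Irreducible shallow networks
with an analytic sigmoid need not be a manifold}
\author{Claude}
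\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Bioli, Gonnella, Marcati and Pichi proved that irreducible shallow tanh
networks of fixed width form an embedded submanifold of Sobolev spaces, and
left other activations open. We construct entire sigmoids, arbitrarily close to
tanh, for which this is false, although irreducible networks are identifiable
and the realization map has full rank at each of them. For these sigmoids there
are irreducible networks of every large width that are limits of networks with
six neurons and bounded inner parameters. For another sigmoid the manifold
property fails at every width from three on. We prove that the numbers three
and six are optimal. Finally, we show that a pole in the complex plane prevents
this collapse. This extends the manifold theorem to a class that contains the
arctangent, the Gudermannian and all odd nonpolynomial rational activations.

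\bigskip\noindent
\textsc{Keywords.} Neural networks, Neuromanifold, Activation functions,
Inverse stability

\smallskip\noindent
\textsc{MSC 2020.} 68T07 (primary); 41A30, 58D15, 03C64 (secondary)
\end{abstract}
\maketitle

\section{Introduction and main result}

A shallow network is irreducible if it has no constant, silent or duplicated
neuron. Bioli, Gonnella, Marcati and Pichi \cite{BGMP} showed that the
irreducible tanh networks of width $n$ form a smooth embedded submanifold of
$\W^{\ell,p}$. They combine three facts: (i) the function determines the
parameters up to symmetry; (ii) the realization map has injective differential;
(iii) networks of width $n$ that converge to an irreducible network of width
$n$ have bounded parameters. The first two are classical. The third is their
main step, and the first open direction they name is to go beyond tanh.

The known limits with diverging parameters, such as $\tanh'$, are functions
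that no network represents, or networks with neurons to spare. One might
therefore expect (iii) to follow from (i) and (ii) for any analytic sigmoid, at
least while the weights and biases stay bounded. We show that it does not. Our
sigmoids solve an equation that expresses a second-order differential operator,
applied to one neuron, as a combination of other neurons. Three colliding
neurons produce this operator, so they can imitate neurons located elsewhere.
Two such collisions imitate an irreducible network of arbitrarily large width.

We complement the examples with two lower bounds on the width of approximating
networks. One shows that the examples use as few neurons as possible. The other
shows that no such collapse occurs when the activation has a pole, and it
carries the theorem of \cite{BGMP} over to a large class of activations.

\subsection{Main result}
Fix $d,d'\ge1$, a nonempty bounded open set $\Omega\subset\R^d$, $\ell\in\N$
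and $p\in[1,\infty]$.

\begin{definition}
An \emph{activation} is an odd real analytic function $\sigma:\R\to\R$. It is
an \emph{entire sigmoid} if it extends holomorphically to $\C$, is strictly
increasing on $\R$, and tends to $\pm1$ at $\pm\infty$. A \emph{network of
width $n$} is a function
\[
 u_\theta(x)=s+\sum_{i=1}^n a_i\,\sigma(w_i\cdot x+b_i),
 \qquad w_i\in\R^d,\quad b_i\in\R,\quad a_i,s\in\R^{d'},
\]
with parameter vector $\theta\in\R^N$, $N=n(d+1+d')+d'$. We call the $(w_i,b_i)$
\emph{inner parameters} and the $a_i$ \emph{amplitudes}. The network is
\emph{irreducible} \cite{Sussmann} if $w_i\ne0$ and $a_i\neq0$ for all $i$, and
$(w_i,b_i)\ne\pm(w_j,b_j)$ for $i\ne j$. The set of irreducible networks of
width $n$ is denoted by $\M_n\subset\W^{\ell,p}(\Omega,\R^{d'})$.
\end{definition}

\begin{definition}
Let $\cH$ be the set of functions $h(x)=wx+b$ on $\R$ with $w>0$. An activation
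is \emph{regular} if the constant $1$ and the functions $\sigma(h)$,
$\sigma'(h)$, $x\sigma'(h)$, for $h\in\cH$, form a linearly independent family.
\end{definition}

Regularity gives facts (i) and (ii) for all widths and dimensions
(Lemma~\ref{lem:regular}). Our first theorem shows that it does not give (iii).

\begin{theorem}[Counterexamples]\label{thm:example}
\leavevmode
\begin{enumerate}[(i)]
\item For every $\ell_0\in\N$ and $\eps>0$ there are a regular entire sigmoid
$\sigma$ with $\|\sigma-\tanh\|_{\W^{\ell_0,\infty}(\R)}<\eps$ and an integer
$n_0\ge6$ such that, for every $n\ge n_0$, some $u\in\M_n$ is a limit of
networks of width six.
\item There is a regular entire sigmoid such that, for every $n\ge3$, some
$u\in\M_n$ is a limit of networks of width $n$ with unbounded parameters.
\end{enumerate}
In both cases the approximating networks have bounded inner parameters and
unbounded amplitudes, and $\M_n$ is not locally compact at $u$. In particular
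$\M_n$ is not a finite-dimensional topological manifold. The activations and
$n_0$ do not depend on $d,d',\Omega,\ell,p$.
\end{theorem}

\begin{remark}
The example in (ii) is
\[
 \sigma(t)=\frac2\pi\int_0^\infty
 \exp\Bigl(-\frac{\xi^2}{2}-2\int_0^\xi\frac{1-\cos\eta}{\eta}\,d\eta\Bigr)
 \frac{\sin t\xi}{\xi}\,d\xi ,
\]
and for $n=3$ the network is $\sigma(t-1)+\sigma(t)+\sigma(t+1)$. If closeness
to tanh is not required in (i), one can take $n_0=6$.
\end{remark}

\begin{theorem}[Three and six are optimal]\label{thm:optimal}
Let $\sigma$ be regular. Suppose that networks of width $n'$ with bounded inner
parameters converge in $\Lone(\Omega,\R^{d'})$ to an element of $\M_n$.
\begin{enumerate}[(i)]
\item If $n'\le2$, then $n\le n'$, and in case of equality the parameters are
bounded.
\item If $n'\le5$, then $n$ is at most a constant that depends only on $\sigma$.
\end{enumerate}
\end{theorem}

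For the positive result we use a condition on poles and a condition on tails.
\begin{itemize}
\item[(P)] For some $r\in\N$, the derivative $\sigma^{(r)}$ extends to a
meromorphic function on $\C$ that has at least one pole, and finitely many in
each strip $|\operatorname{Im}z|\le R$.
\item[(T)] There are $\kappa\in\N$, $\mu>0$ and a function $\Phi$, real
analytic near $(0,0)$, such that $\sigma(t)=t^\kappa\Phi(1/t,e^{-\mu t})$ for
all large $t$.
\end{itemize}
Both hold for $\tanh t$, for $\arctan t$, for the Gudermannian
$\frac\pi2-2\arctan e^{-t}$, for the Langevin function $\coth t-1/t$, and for
every odd nonpolynomial rational function without real poles.

\begin{theorem}[Activations with a pole]\label{thm:pole}
Let $\sigma$ satisfy \textup{(P)}. Then $\sigma$ is regular. Suppose that
networks of width $n'$ converge in $\Lone(\Omega,\R^{d'})$ to an element of
$\M_n$, and that either their inner parameters are bounded or \textup{(T)}
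holds. Then $n\le n'$, and in case of equality the parameters are bounded.
Under \textup{(P)} and \textup{(T)}, $\M_n$ is a smooth embedded submanifold of
$\W^{\ell,p}(\Omega,\R^{d'})$ of dimension $N$, for every $n\ge1$.
\end{theorem}

By Theorem~\ref{thm:example}, the statement for bounded inner parameters fails
if (P) is weakened to regularity. Condition (T) cannot be omitted either.

\begin{proposition}\label{prop:tails}
For every $\ell\in\N$ and $\eps>0$ there is an entire function $g$ with
$\|g\|_{\W^{\ell,\infty}(\R)}<\eps$ such that $\sigma=\tanh+g$ is a strictly
increasing activation and, for every $n\ge1$, $\M_n$ is nowhere locally compact.
\end{proposition}

\subsection{Related work and context}
The closest work is \cite{BGMP}. Its Theorems~1.5 and~1.6 give the manifold and
boundedness statements of Theorem~\ref{thm:pole} for $\sigma=\tanh$. We reuse
its reduction to lines, its grouping of neurons into clusters, and its passage
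from boundedness to embedding. Its matching step needs all derivatives of tanh
to be independent over the polynomials, which is false for the arctangent and
for rational functions. We replace that step by the conservation of a residue.

Identifiability and full rank for tanh are due to Sussmann \cite{Sussmann} and
Fukumizu \cite{Fukumizu}. Separating neurons by their poles is the method of
\cite{ASM,Fefferman,VB}. For general analytic activations, Grohs and Tr\"odler
\cite{GT} derive stable sampling on compact parameter sets from identifiability
and full rank. Limits outside the set of networks are studied in \cite{PRV},
and Fern\'andez \cite{Fernandez} describes all limits of sums of a fixed number
of translates of a kernel on $\R$. None of these works produces an irreducible
network as a limit of diverging networks of the same or smaller width.

Maiorov and Pinkus \cite{MP} built analytic sigmoids whose tails encode a dense
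set of functions, and Proposition~\ref{prop:tails} is an adaptation of their
idea. That mechanism needs unbounded biases, which Theorem~\ref{thm:example}
does not use. The collision in our examples is known from Gaussian
location--scale mixtures, where the heat equation makes the resulting operator
vanish \cite{HN}. To build the activations we use standard constructions of
self-decomposable laws \cite[Sections~15 and~17]{Sato} and of perpetuities
\cite{Vervaat}. Lemma~\ref{lem:finite} is a variant of the Bautin ideal
argument; see \cite{FY}.

\subsection{Structure of the paper}
Section~\ref{sec:regular} collects consequences of regularity.
Section~\ref{sec:example} proves Theorem~\ref{thm:example}.
Section~\ref{sec:lower} develops an expansion of limits of networks and uses it
to prove Theorems~\ref{thm:optimal} and~\ref{thm:pole}.
Appendix~\ref{sec:tails} proves Proposition~\ref{prop:tails}.

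\subsection{Notation}
We write $\N=\{0,1,\dots\}$ and $\ii^2=-1$, and $\Pi$ for the real polynomials
in one variable. A network is \emph{scalar} if $d=d'=1$. Networks are analytic,
so identities on an open set extend to $\R^d$. Let $\cD$ be the algebra of
operators generated by $\partial_x$ and $x\partial_x$. For $h\in\cH$ we use the
spaces
\[
 V_h=\operatorname{span}\{\sigma(h),\sigma'(h),x\sigma'(h)\},\qquad
 \cD\sigma(h)=\operatorname{span}\{x^\alpha\sigma^{(\alpha+\beta)}(h):
 \alpha,\beta\in\N\},
\]
and we set $V=\sum_{h\in\cH}V_h$.

\section{Identifiability and full rank for regular activations}
\label{sec:regular}

Given the inner parameters of an irreducible network, call $v\in\R^d$
\emph{generic} if it is not orthogonal to any nonzero vector among $w_i$ and
$w_i\pm w_j$. On every line with generic direction, the functions
$w_i\cdot x+b_i$ remain nonconstant and distinct up to sign; compare
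\cite[Lemma~3.9]{BGMP}.

\begin{lemma}\label{lem:regular}
Let $\sigma$ be regular and let $\theta$ be irreducible of width $n$. Every
parameter vector of width $n$ that realizes $u_\theta$ arises from $\theta$ by
permuting neurons and changing their signs. The differential of
$\theta\mapsto u_\theta$ is injective at $\theta$.
\end{lemma}

\begin{proof}
Let $h_i$ be nonconstant affine functions on $\R^d$, distinct up to sign.
Suppose that $c+\sum_i(\alpha_i\sigma(h_i)+l_i\sigma'(h_i))=0$ with constants
$c,\alpha_i$ and affine functions $l_i$. Restricting to all lines of one generic
direction and using regularity gives $c=\alpha_i=0$ and $l_i=0$.

Each coordinate of a directional derivative of $\theta\mapsto u_\theta$ has
this form. Since $a_i\ne0$, the differential is injective. Now let
$u_{\theta'}=u_\theta$. Merging duplicated neurons of $\theta'$ and removing
constant and silent ones leaves an irreducible network. By the independence
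just shown, its neurons are those of $\theta$ up to order and sign. There are
$n$ of them, so nothing was merged or removed.
\end{proof}

\begin{lemma}\label{lem:direct}
If $\sigma$ is regular, the sum $\Pi+\sum_{h\in\cH}V_h$ is direct.
\end{lemma}

\begin{proof}
Let $\sum_if_i$ be a polynomial of degree less than $k$, where $f_i\in V_{h_i}$
and the $h_i$ are distinct. Its $k$-th difference with step $y$ vanishes:
\[
 \sum_i\sum_{j=0}^k(-1)^j\binom kj f_i(x+jy)=0 .
\]
For all but finitely many $y$, the functions $h_i(\cdot+jy)$ are distinct.
Since $f_i(\cdot+jy)\in V_{h_i(\cdot+jy)}$, regularity gives $f_i=0$.
\end{proof}

\section{Proof of the counterexample theorem}\label{sec:example}

We first construct a family of sigmoids through the Fourier transforms of their
derivatives. We then convert the equation that they satisfy into limits of
networks.

\subsection{Construction of the activation}
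Fix $\gamma>0$, $\lambda\in[0,1/3)$, distinct numbers $y_1,\dots,y_q>0$, and
weights $\nu_1,\dots,\nu_q>0$. We allow $q=0$. Put $p_j=7\cdot8^{-j}$ for
$j\ge1$, so that $\sum_jp_j=1$, and
\[
 \psi(\xi)=\sum_{i=1}^q\nu_i(1-\cos y_i\xi),\qquad
 \chi_0(\xi)=\exp\Bigl(-\frac{\gamma\xi^2}2-\int_0^1\psi(s\xi)\frac{ds}s\Bigr).
\]

\begin{lemma}\label{lem:chi}
There is a symmetric probability law with finite variance whose characteristic
function $\chi$ satisfies
\begin{gather}
 \xi\chi'(\xi)=-\bigl(\gamma\xi^2+\psi(\xi)+\lambda\bigr)\chi(\xi)
 +\lambda\sum_{j\ge1}p_j\chi(2^j\xi)\qquad(\xi>0),\label{eq:ode}\\
 0\le\chi(\xi)\le e^{-\gamma\xi^2/2}\quad(\xi\in\R),\qquad
 \chi(\xi)\ge c\,\xi^{-C}e^{-\gamma\xi^2/2}\quad(\xi\ge1),\label{eq:bounds}
\end{gather}
for some $c,C>0$. It equals $\chi_0$ if $\lambda=0$, and it tends pointwise to
$\chi_0$ as $\lambda\to0$.
\end{lemma}

\begin{proof}
For $u\in[0,1]$, the L\'evy--Khintchine formula shows that
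\begin{equation}\label{eq:ratio}
 \frac{\chi_0(\xi)}{\chi_0(u\xi)}
 =\exp\Bigl(-\frac{\gamma(1-u^2)\xi^2}2-\int_u^1\psi(s\xi)\frac{ds}s\Bigr)
\end{equation}
is the characteristic function of a symmetric law with variance at most
$\gamma+\sum_i\nu_iy_i^2$. Taking $u=0$ settles the case $\lambda=0$. The lower
bound holds for $\chi_0$ because $\psi$ is bounded.

Let $\lambda>0$. Let $U$ have density $\lambda u^{\lambda-1}$ on $(0,1)$, let
$J$ be independent of $U$ with law $(p_j)$, and put $A=2^JU$. Given $(U,J)$,
let $B$ have characteristic function \eqref{eq:ratio} with $u=U$. We have
$\E A^2=7\lambda/(\lambda+2)<1$. Hence, for independent copies $(A_i,B_i)$ of
$(A,B)$, the series
\[
 X=\sum_{i\ge1}A_1\cdots A_{i-1}B_i
\]
converges in mean square, with $\|X\|_2\le\|B\|_2/(1-\|A\|_2)$. Its law is
symmetric. Its characteristic function $\chi$ is a fixed point of
\[
 (\mathcal Tf)(\xi)=\E\Bigl[f(A\xi)\,\frac{\chi_0(\xi)}{\chi_0(U\xi)}\Bigr].
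\]
It is also the pointwise limit of $\mathcal T^k\chi_0$. Indeed, the latter is
the characteristic function of the $k$-th partial sum plus $A_1\cdots A_kX_0$,
where $X_0$ is independent with characteristic function $\chi_0$. Since
$A\ge U$, the map $\mathcal T$ preserves the bounds
$0\le f(\xi)\le e^{-\gamma\xi^2/2}$. They therefore hold for $\chi$.

For $\xi>0$, the equation $\chi=\mathcal T\chi$ reads
\[
 \chi(\xi)=\lambda\xi^{-\lambda}\chi_0(\xi)\int_0^\xi
 \frac{\eta^{\lambda-1}}{\chi_0(\eta)}\sum_{j\ge1}p_j\chi(2^j\eta)\,d\eta .
\]
Differentiation gives \eqref{eq:ode}. The integrand is nonnegative, and
positive near $0$, which gives the lower bound in \eqref{eq:bounds}.

Finally, let $\lambda\to0$. Then $A$ and $U$ tend to $0$ in mean square and
$\E X^2$ stays bounded. Since $|1-\chi(A\xi)|\le A^2\xi^2\,\E X^2/2$, the
equation $\chi=\mathcal T\chi$ gives $\chi(\xi)\to\chi_0(\xi)$.
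\end{proof}

We define the activation by
\begin{equation}\label{eq:sigma}
 \sigma(t)=\frac2\pi\int_0^\infty\chi(\xi)\,\frac{\sin t\xi}{\xi}\,d\xi ,
\end{equation}
and we put $\Lambda=\lambda+\sum_i\nu_i$ and
$L(t)=\Lambda\sigma(t)-t\sigma'(t)-\gamma\sigma''(t)$.

\begin{lemma}\label{lem:sigma}
The function $\sigma$ is a regular entire sigmoid, and
\begin{equation}\label{eq:functional}
 L(t)=\sum_{i=1}^q\frac{\nu_i}2\bigl(\sigma(t+y_i)+\sigma(t-y_i)\bigr)
 +\lambda\sum_{j\ge1}p_j\,\sigma(2^{-j}t).
\end{equation}
\end{lemma}

\begin{proof}
By \eqref{eq:bounds}, $\sigma$ is entire. By Fourier inversion, $(1+\sigma)/2$
is the distribution function of the law in Lemma~\ref{lem:chi}. Being analytic,
it is strictly increasing.

\emph{Step 1: the equation.} Multiply \eqref{eq:ode} by
$2\sin(t\xi)/(\pi\xi)$ and integrate over $(0,\infty)$. Under this transform,
the functions
\[
 \xi\chi',\qquad \xi^2\chi,\qquad \chi\cos y\xi,\qquad \chi(2^j\xi)
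\]
become, respectively,
\[
 -t\sigma',\qquad -\sigma'',\qquad
 \tfrac12\bigl(\sigma(t+y)+\sigma(t-y)\bigr),\qquad \sigma(2^{-j}t).
\]
The Gaussian bound justifies integration by parts and termwise integration.
This proves \eqref{eq:functional}.

\emph{Step 2: regularity.} By \eqref{eq:ode} and \eqref{eq:bounds}, as
$\eta\to+\infty$,
\begin{equation}\label{eq:asymp}
 -\frac{\eta\chi'(\eta)}{\chi(\eta)}=\gamma\eta^2+O(1),\qquad
 \frac{\eta^2\chi(t\eta)}{\chi(\eta)}\to0\quad\text{for every }t>1 .
\end{equation}
A nontrivial linear relation can be written as
\[
 c+\sum_i\bigl(\alpha_i\sigma(h_i)+(\beta_i+\delta_ih_i)\sigma'(h_i)\bigr)=0,
\]
where the sum is nonempty, the $h_i=w_ix+b_i\in\cH$ are distinct, and
$(\alpha_i,\beta_i,\delta_i)\ne0$. Differentiate and take the Fourier transform
of tempered distributions. This gives
\[
 \sum_ie^{-\ii b_i\eta_i}
 \bigl((\alpha_i-\ii\beta_i\eta_i)\chi(\eta_i)
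 -\delta_i\eta_i\chi'(\eta_i)\bigr)=0,\qquad\eta_i=\xi/w_i .
\]
Let $w=\max_iw_i$ and $\eta=\xi/w$, and divide by $\chi(\eta)$. By
\eqref{eq:asymp}, the terms with $w_i<w$ tend to zero. Hence
\[
 P_\alpha(\eta)-\ii\eta P_\beta(\eta)+(\gamma\eta^2+O(1))P_\delta(\eta)\to0,
\]
where $P_\alpha(\eta)=\sum_{w_i=w}\alpha_ie^{-\ii b_i\eta}$, and similarly for
$P_\beta$ and $P_\delta$. These sums are bounded and have distinct frequencies.
If such a sum tends to zero, its coefficients vanish, because its mean square
is the sum of their squares. We obtain in turn $P_\delta=0$, $P_\beta=0$ and
$P_\alpha=0$, a contradiction.
\end{proof}

\begin{lemma}\label{lem:close}
Given $\ell_0$ and $\eps>0$, the data can be chosen with $\lambda>0$ and
$\|\sigma-\tanh\|_{\W^{\ell_0,\infty}(\R)}<\eps$.
\end{lemma}

\begin{proof}
The density $\frac12\tanh'$ has characteristic function
$\chi_*(\xi)=(\pi\xi/2)/\sinh(\pi\xi/2)$. Using
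$\sinh^{-2}y=\sum_{k\ge1}4ke^{-2ky}$, we find
\[
 -\frac{\xi\chi_*'(\xi)}{\chi_*(\xi)}
 =\sum_{k\ge1}\frac{2\xi^2}{\xi^2+4k^2}
 =\int_0^\infty\frac{1-\cos y\xi}{\sinh^2y}\,dy .
\]
Consequently
\[
 -\log\chi_*(\xi)=\int_0^\infty\frac1{\sinh^2y}
 \Bigl(\int_0^1(1-\cos sy\xi)\frac{ds}s\Bigr)dy .
\]
Fix $\gamma$ so small that the convolution $\tanh_\gamma$ of tanh with the
centered Gaussian of variance $\gamma$ is within $\eps/2$ of tanh in
$\W^{\ell_0,\infty}(\R)$. Take $y_i=i/k$ and $\nu_i=1/(k\sinh^2y_i)$ for
$1\le i\le k^2$. The integrand in $y$ above is continuous on $[0,\infty)$ and
decays exponentially, so its Riemann sums converge. Thus
$\chi_0\to e^{-\gamma\xi^2/2}\chi_*$ pointwise as $k\to\infty$.

Pointwise convergence of characteristic functions bounded by
$e^{-\gamma\xi^2/2}$ implies convergence of the functions \eqref{eq:sigma} in
$\W^{\ell_0,\infty}(\R)$. For derivatives of positive order this is dominated
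convergence. For order zero it is the uniform convergence of distribution
functions to a continuous limit. It now suffices to choose $k$ large and then,
by Lemma~\ref{lem:chi}, $\lambda>0$ small.
\end{proof}

\subsection{From the functional equation to limits of networks}

\begin{proof}[Proof of Theorem~\ref{thm:example}]
We construct scalar networks in a variable $t$. For general $d$ and $d'$, put
$t=x_1$ and multiply by a fixed nonzero vector of $\R^{d'}$.

\emph{Step 1: a collision of three neurons.} For $\delta\in\R$ and
$0<\eta\le1$, let $\omega=1+\eta^2/(2\gamma)$ and
\begin{align*}
 f_{\eta,\delta}(t)=\Lambda\sigma(t)
 &-\frac\gamma{\eta^2}
 \bigl(\sigma(\omega t+\eta)+\sigma(\omega t-\eta)-2\sigma(t)\bigr)\\
 &+\frac\delta{2\eta}\bigl(\sigma(\omega t+\eta)-\sigma(\omega t-\eta)\bigr).
\end{align*}
This is a network of width three. As $\eta\to0$, its inner parameters stay
bounded and its amplitudes diverge. Taylor's theorem gives
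\[
 \sigma(\omega t+\eta)+\sigma(\omega t-\eta)-2\sigma(t)
 =\eta^2\bigl(\sigma''(t)+t\sigma'(t)/\gamma\bigr)+O(\eta^3).
\]
Hence $f_{\eta,\delta}\to L+\delta\sigma'$, together with all derivatives,
uniformly on bounded sets.

\emph{Step 2: part \textup{(i)}.} Choose the data as in Lemma~\ref{lem:close},
and let $Q$ be the first sum in \eqref{eq:functional}. Since
$8^{-k}p_j=p_{j+k}$, for every $k\ge1$ we have
\[
 u(t):=L(t)-8^{-k}L(2^{-k}t)
 =Q(t)-8^{-k}Q(2^{-k}t)+\lambda\sum_{j=1}^kp_j\sigma(2^{-j}t).
\]
The inner parameters on the right are $(1,\pm y_i)$, $(2^{-k},\pm y_i)$ and
$(2^{-j},0)$, and all amplitudes are nonzero. So $u$ is irreducible of width
$n=4q+k$. By Step~1, the networks
$f_{\eta,\delta}(t)-8^{-k}f_{\eta,0}(2^{-k}t)$ have width six and converge to
$u+\delta\sigma'$. Take $\delta=0$ and $n_0=4q+6$. The same argument applies
with $q=0$ and any $\lambda\in(0,1/3)$, and then $n_0=6$.

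\emph{Step 3: part \textup{(ii)}.} Take $\gamma=1$, $\lambda=0$, $q=1$, $y_1=1$
and $\nu_1=2$, so that $L(t)=\sigma(t+1)+\sigma(t-1)$. For $n\ge3$, the network
$u(t)=L(t)+\sum_{j=1}^{n-2}\sigma(jt)$ is irreducible of width $n$. The
networks $f_{\eta,\delta}(t)+\sum_{j=1}^{n-2}\sigma(jt)$ also have width $n$,
because $\sigma(t)$ already occurs in $f_{\eta,\delta}$. They converge to
$u+\delta\sigma'$. Again take $\delta=0$.

\emph{Step 4: failure of local compactness.} Irreducible parameters are dense
in $\R^N$, so every network of width at most $n$ lies in the closure of $\M_n$.
By Steps~2 and~3, so does $u+\delta\sigma'$ for every $\delta$. For
$\delta\ne0$ this function is not a network, by regularity (restrict to the
$x_1$-axis if $d>1$). Suppose that $u$ had a compact neighborhood in $\M_n$.
This neighborhood would be closed in $\W^{\ell,p}$, so it would contain all
points of the closure of $\M_n$ near $u$. Letting $\delta\to0$ gives a
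contradiction.
\end{proof}

\section{Proof of the lower bounds}\label{sec:lower}

For a general activation, the leading terms of several neurons may cancel, and
the limit is then decided by terms of higher order. We keep track of all orders
by replacing a sequence of parameters with one vector of formal series.

\subsection{From sequences to formal parameters}
The first lemma follows \cite[Section~3.2]{BGMP}.

\begin{lemma}\label{lem:slice}
Let networks $u_{\theta_m}$ of width $n'$ converge in $\Lone(\Omega,\R^{d'})$
to $u\in\M_n$. Then some sequence of scalar networks of width $n'$ converges in
$\Lone$, on a compact interval of positive length, to an irreducible scalar
network of width $n$. Its inner parameters are bounded if those of $\theta_m$
are, and its parameters are unbounded if $(\theta_m)$ is.
\end{lemma}

\begin{proof}
Pass to a subsequence with summable errors and, in the unbounded case, with
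$\|\theta_m\|\to\infty$. Choose a basis $(v_k)$ of $\R^d$ whose elements are
generic for $u$. Choose a basis $(e_l)$ of $\R^{d'}$ with no element orthogonal
to an amplitude of $u$. By Fubini's theorem, for each $k$ the errors tend to
zero in $\Lone$ on some segment $t\mapsto z_k+tv_k$ in $\Omega$. The scalar
networks $e_l\cdot u_{\theta_m}(z_k+tv_k)$ thus converge to irreducible networks
of width $n$. Their parameters are $w_j\cdot v_k$, $w_j\cdot z_k+b_j$,
$e_l\cdot a_j$ and $e_l\cdot s$. Together these determine $\theta_m$ linearly,
so one of the $dd'$ sequences is as required.
\end{proof}

We use the ordered field $\T$ of logarithmic-exponential series
\cite{DMM97,DMM01}. Its elements are formal sums $f=\sum_\fm([\fm]f)\,\fm$ with
real coefficients $[\fm]f$. The \emph{monomials} $\fm$ form an ordered
multiplicative group. The support of $f$ is \emph{reverse well ordered}, that
is, each of its nonempty subsets has a largest element. We write
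$f=f_\uparrow+f^\circ+f_\downarrow$ for the parts with $\fm>1$, $\fm=1$ and
$\fm<1$. We call $f$ \emph{finite} if $f_\uparrow=0$, and \emph{infinitesimal}
if $f=f_\downarrow$. We need three standard facts.
\begin{enumerate}[(F1)]
\item Let $a\in\T$ and let $\eps=(\eps_1,\dots,\eps_k)$ be infinitesimals. The
supports of $a\eps^\alpha$, $\alpha\in\N^k$, have a reverse well ordered union,
and each monomial lies in finitely many of them \cite{Neumann}. Substitution of
$\eps$ into formal power series is therefore a well-defined ring homomorphism.
\item Analytic functions act on points infinitesimally close to real points
through their Taylor series. The exponential is
$\exp f=\exp(f_\uparrow)e^{f^\circ}\exp(f_\downarrow)$, and $\exp(f_\uparrow)$
is a monomial.
\item Let $\R_{\mathrm{an},\exp}$ be the real field with restricted analytic
functions and $\exp$. First-order statements true in $\R_{\mathrm{an},\exp}$,
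with real parameters, are true in $\T$ \cite[Section~2]{DMM97}. Moreover
$\R_{\mathrm{an},\exp}$ is o-minimal \cite{DMM94}. In particular, the members
of a definable family of subsets of $\R$ have a bounded number of connected
components.
\end{enumerate}

\begin{lemma}\label{lem:transfer}
Let scalar networks $u_{\theta_m}$ of width $n'$ converge in $\Lone(I)$ to a
network $u$, where $I$ is a compact interval of positive length. Assume that
the inner parameters are bounded or that \textup{(T)} holds. Then there are an
open interval $I_0\ne\emptyset$ and a parameter vector $\theta$ of width $n'$,
with entries in $\T$ and weights $w_j\ge0$, such that
\begin{equation}\label{eq:formal}
 [1]u_\theta(x)=u(x),\qquad[\fm]u_\theta(x)=0\quad(\fm>1)
\end{equation}
for all real $x\in I_0$. If the inner parameters of $\theta_m$ are bounded,
those of $\theta$ are finite. If $(\theta_m)$ is unbounded, some entry of
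$\theta$ is not finite.
\end{lemma}

\begin{proof}
Under (T), $\sigma$ is definable in $\R_{\mathrm{an},\exp}$. If the inner
parameters are bounded, we impose that bound throughout. Then only the
restriction of $\sigma$ to a compact interval occurs, and it is definable.

In the unbounded case, assume $\|\theta_m\|\to\infty$. There are $\eps_m\to0$
such that $\{x\in I:|u_{\theta_m}(x)-u(x)|\le\eps_m\}$ has measure at least
$|I|/2$ for large $m$. By o-minimality, these sets contain intervals of a fixed
positive length. Infinitely many of them thus contain one interval $I_0$.

Hence, for every $\eps>0$, there is $\theta$ with $|u_\theta-u|\le\eps$ on
$I_0$, and with $\|\theta\|\ge1/\eps$ in the unbounded case. This statement
holds in $\T$ by (F3), and we apply it with $\eps$ infinitesimal. Sign changes
make all $w_j\ge0$.
\end{proof}

A neuron $a\sigma(wx+b)$ over $\T$ is \emph{nondegenerate} if $w,b$ are finite
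and $w^\circ>0$. Its \emph{center} is $h=w^\circ x+b^\circ\in\cH$.

\begin{lemma}\label{lem:coeff}
Let $a,w,b\in\T$ with $w\ge0$, let $\fm$ be a monomial, and put
$\varphi(x)=[\fm]\,a\sigma(wx+b)$ for real $x$.
\begin{enumerate}[(i)]
\item If the neuron is nondegenerate with center $h$, then
$\varphi\in\cD\sigma(h)$. If moreover no monomial of $a$ exceeds $\fm$, then
$\varphi=([\fm]a)\,\sigma(h)$.
\item If $w,b$ are finite and $w^\circ=0$, then $\varphi\in\Pi$.
\item Suppose that \textup{(T)} holds and that $w$ or $b$ is not finite. Then
every open interval has an open subinterval on which, outside a countable set,
$\varphi$ agrees with a meromorphic function on $\C$ whose poles are real and
lie outside that subinterval.
\end{enumerate}
\end{lemma}

\begin{proof}
For finite $w,b$, facts (F1) and (F2) give the finite sum
\begin{equation}\label{eq:taylor}
 \varphi(x)=\sum_{\alpha,\beta}
 \frac{[\fm](a\,w_\downarrow^\alpha b_\downarrow^\beta)}{\alpha!\,\beta!}\,
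 x^\alpha\sigma^{(\alpha+\beta)}(w^\circ x+b^\circ).
\end{equation}
This proves (i) and (ii).

For (iii), let $\fn>1$ be the largest monomial occurring in $w$ or $b$. Then
$wx+b=\fn\,(l(x)+\eps_1x+\eps_2)$, where $l\ne0$ is real affine and
$\eps_1,\eps_2$ are infinitesimal. Take a subinterval on which $l$ does not
vanish. Changing the signs of $a,w,b$ if necessary, we may assume $l>0$ there.
Put
\[
 \fe_x=\exp\bigl(-\mu(w_\uparrow x+b_\uparrow)\bigr),\qquad
 \eps=(\fn^{-1},\eps_1,\eps_2,w_\downarrow,b_\downarrow).
\]
Here $\fe_x$ is a monomial less than $1$. Expand $1/(wx+b)$ and
$e^{-\mu(wx+b)}$ and substitute them into the Taylor series of $\Phi$. This
gives
\[
 a\sigma(wx+b)=a\,\fn^\kappa\sum_{k,\alpha}\Gamma_{k,\alpha}(x)\,
 \fe_x^k\,\eps^\alpha,\qquad
 \Gamma_{k,\alpha}\in\R\bigl[x,1/l(x),e^{-\mu w^\circ x}\bigr].
\]
If $w_\uparrow=0$, then $\fe_x$ does not depend on $x$. By (F1), $\varphi$ is
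then a finite linear combination of the $\Gamma_{k,\alpha}$.

Let $w_\uparrow\ne0$. A term with $k\ge1$ contributes to $\varphi(x)$ only if
$\fm\fe_x^{-k}$ lies in the union of the supports of the
$a\fn^\kappa\eps^\alpha$. This union is reverse well ordered, and
$x\mapsto\fm\fe_x^{-k}$ is strictly monotone. For each $k$, these $x$ thus form
a subset of $\R$ that is well ordered by $<$ or by $>$, hence countable. For
all other $x$, $\varphi(x)$ is given by one finite linear combination of the
$\Gamma_{0,\alpha}$.
\end{proof}

\subsection{Optimality of three and six}
For a set $S$ of nondegenerate neurons, let $F_{S,\fm}(x)$ be the coefficient
of $\fm$ in their sum. It is analytic on $\R$ by \eqref{eq:taylor}.

\begin{lemma}\label{lem:finite}
There is a finite-dimensional space $E_S$ of analytic functions, depending only
on $\sigma$ and on the list of centers of the neurons of $S$, with the
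following property. If $\fn$ is a monomial and $F_{S,\fm}\in\Pi$ for all
$\fm>\fn$, then $F_{S,\fn}\in E_S$.
\end{lemma}

\begin{proof}
Let $h_j$, $j\in S$, be the centers. The algebra $\cD$ is a quotient of the
enveloping algebra of a two-dimensional Lie algebra, so it is left Noetherian
\cite[Section~2.3]{Dixmier}. The submodule $\Pi\cap\sum_j\cD\sigma(h_j)$ is
therefore finitely generated. Since $\cD$ does not raise degrees, the elements
of this submodule have degree less than some $k_0$.

Expand $\sigma(h_j(x)+X_jx+Y_j)=\sum_kv_{j,k}\,x^k$, with $v_{j,k}$ in the ring
of formal power series in all the $X_j,Y_j$. Put $v_k=(v_{j,k})_{j\in S}$. That
ring is Noetherian, so there are $k_1\ge k_0$ and power series $r_{k,i}$ with
\[
 v_k=\sum_{i=k_0}^{k_1}r_{k,i}v_i\qquad(k>k_1).
\]
Let $E_S$ consist of the analytic functions on $\R$ whose Taylor coefficients
$f_k$ at $0$ satisfy $f_k=\sum_{i=k_0}^{k_1}r_{k,i}(0)f_i$ for $k>k_1$. Its
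dimension is at most $k_1+1$.

Put $\eps=(w_{j\downarrow},b_{j\downarrow})_{j\in S}$ and
$c_k=\sum_ja_jv_{j,k}(\eps)$. By \eqref{eq:taylor}, $[\fm]c_k$ is the $k$-th
Taylor coefficient of $F_{S,\fm}$. The hypothesis thus gives $[\fm]c_i=0$ for
$i\ge k_0$ and $\fm>\fn$. From $c_k=\sum_ir_{k,i}(\eps)c_i$ we obtain
$[\fn]c_k=\sum_ir_{k,i}(0)\,[\fn]c_i$ for $k>k_1$, as required.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:optimal}]
By Lemmas~\ref{lem:slice} and~\ref{lem:transfer}, we may assume that the limit
is $u=c+\sum_{i=1}^n\alpha_i\sigma(h_i)$, with $\alpha_i\ne0$ and distinct
$h_i\in\cH$, and that \eqref{eq:formal} holds with finite inner parameters.
Group the nondegenerate neurons into \emph{clusters} with a common center. By
Lemma~\ref{lem:coeff}(ii), the other neurons and the offset contribute only
polynomials. Summing over the clusters $K$, we get
\begin{equation}\label{eq:balance}
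 \sum_KF_{K,1}-u\in\Pi,\qquad\sum_KF_{K,\fm}\in\Pi\quad(\fm>1).
\end{equation}

\emph{Step 1: clusters of one or two neurons.} Let $K$ have center $h$ and two
neurons. For real $x$, their sum is
\[
 (a_1+a_2)\bigl(\sigma(h)+\eps_1\bigr)
 +a_2\bigl((w_2-w_1)x+b_2-b_1\bigr)\bigl(\sigma'(h)+\eps_2\bigr),
\]
with infinitesimals $\eps_1,\eps_2$ that depend on $x$. Let $\fm_K$ be the
largest monomial in $a_1+a_2$, $a_2(w_2-w_1)$ and $a_2(b_2-b_1)$. For a single
neuron, let $\fm_K$ be the largest monomial in its amplitude. If no monomial
occurs, the cluster sums to zero and we discard it. By regularity,
\[
 0\ne F_{K,\fm_K}\in V_h,\qquad F_{K,\fm}=0\quad(\fm>\fm_K).
\]

\emph{Step 2: no cluster has more than two neurons.} If $\max_K\fm_K>1$, then
\eqref{eq:balance} at this monomial contradicts Lemma~\ref{lem:direct}. So all
$\fm_K\le1$. Now \eqref{eq:balance} at $1$ and Lemma~\ref{lem:direct} show that
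every $h_i$ is the center of a cluster. Hence $n\le n'$. If $n=n'$, every
neuron forms a cluster by itself and has finite amplitude. The offset is then
finite by \eqref{eq:formal}. So $\theta$ is finite, and the original sequence
is bounded. This proves (i), and it proves (ii) in the present case.

\emph{Step 3: one larger cluster.} Let $n'\le5$, and let some cluster have at
least three neurons. At most two neurons lie outside it. After a real affine
change of $x$, its center is the identity function.

Let $S$ be a union of clusters that includes this one. Since $V\cap\Pi=0$, the
space $V\cap(E_S+\Pi)$ has finite dimension. It lies in $\sum_{h\in C_S}V_h$
for a finite set $C_S\subset\cH$ that depends only on $\sigma$ and on the list
of centers of $S$. Let $\fn$ be the largest of $1$ and the $\fm_K$ with $K$
outside $S$. By \eqref{eq:balance}, $F_{S,\fm}\in\Pi$ for $\fm>\fn$, so
$F_{S,\fn}\in E_S$ by Lemma~\ref{lem:finite}. We apply \eqref{eq:balance} at
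$\fn$ and distinguish two cases.
\begin{itemize}
\item If $\fn=1$, then $u-c-\sum_{K\not\subset S}F_{K,1}$ lies in
$V\cap(E_S+\Pi)$. Each $h_i$ is thus in $C_S$ or is the center of a cluster
outside $S$. Hence $n\le|C_S|+2$.
\item If $\fn>1$, then $\sum_{K\not\subset S}F_{K,\fn}$ lies in
$V\cap(E_S+\Pi)$. A cluster outside $S$ with $\fm_K=\fn$ thus has its center in
$C_S$. We add it to $S$.
\end{itemize}
Start with $S$ equal to the large cluster. The second case occurs at most
twice. There are three possible initial lists of centers, and each list has
finitely many possible successors. So only finitely many sets $C_S$ can occur,
and they are determined by $\sigma$. This bounds $n$.
\end{proof}

\subsection{Activations with a pole}
Assume (P). Let $G=\sigma^{(r)}$, and let $Z$ be the set of poles of $G$ in the
upper half-plane. It is nonempty, because $G$ is real analytic on $\R$.

\begin{lemma}\label{lem:private}
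Let $\emptyset\ne Z'\subseteq Z$, and let $h_1,\dots,h_k\in\cH$ be distinct,
$k\ge1$. There are $i$ and $z$ with $h_i(z)\in Z'$ and $h_j(z)\notin Z'$ for
$j\ne i$.
\end{lemma}

\begin{proof}
Order $\C$ by imaginary part, and then by real part. By (P), $Z'$ has a least
element $\zeta$. Take $i$ with $(w_i,b_i)$ lexicographically largest, and let
$z=h_i^{-1}(\zeta)$. Then $h_j(z)$ precedes $\zeta$ for every $j\ne i$.
\end{proof}

Let $\tau\ge1$ be the least integer such that $(t-\zeta)^{-\tau}$ occurs in the
Laurent expansion of $G$ at some $\zeta\in Z$. For $\operatorname{Im}\zeta>0$,
let $c(\zeta)$ be the coefficient of $(t-\zeta)^{-\tau}$ in the expansion of
$G$ at $\zeta$. The function $c$ is nonzero and vanishes outside $Z$. If
$f^{(r)}$ is meromorphic on $\C$, put
\[
 R_z(f)=\operatorname*{Res}_{x=z}\,(x-z)^{\tau-1}f^{(r)}(x),
 \qquad\operatorname{Im}z>0 .
\]
The next lemma says that a collision cannot change the ratios between these
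residues.

\begin{lemma}[Conservation of residues]\label{lem:residue}
Let $h=w_0x+b_0\in\cH$ and $f\in\cD\sigma(h)$. There is a constant $A$ such
that $R_z(f)=A\,c(h(z))$ for all $z$ in the upper half-plane. For
$f=\sigma(h)$, it is $w_0^{r-\tau}$.
\end{lemma}

\begin{proof}
Take a small circle around $z$. For $(w,b)$ near $(w_0,b_0)$, the function
$G(wx+b)$ has at most one pole $z'$ inside it. The principal part there is
$c(h(z))w^{-\tau}(x-z')^{-\tau}$ plus poles of higher order. Since
$(x-z)^{\tau-1}$ is monic of degree $\tau-1$,
\[
 \frac1{2\pi\ii}\oint(x-z)^{\tau-1}w^rG(wx+b)\,dx=w^{r-\tau}c(h(z)).
\]
Apply $\partial_w^\alpha\partial_b^\beta$ at $(w_0,b_0)$. The left side becomes
$R_z\bigl(x^\alpha\sigma^{(\alpha+\beta)}(h)\bigr)$. The right side becomes
$c(h(z))$ times a constant that does not depend on $z$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:pole}]
\emph{Step 1: regularity.} Suppose that a nonempty sum
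$\sum_i(\alpha_i\sigma(h_i)+l_i\sigma'(h_i))$ is constant, where the
$h_i\in\cH$ are distinct, the $l_i$ are real affine, and
$(\alpha_i,l_i)\ne0$. Differentiating $r$ times shows that
\[
 \sum_i\Bigl((\alpha_iw_i^r+rl_i'w_i^{r-1})G(h_i)+w_i^r\,l_i\,G'(h_i)\Bigr)
\]
is constant on $\C$. Take $i$ and $z$ from Lemma~\ref{lem:private}, with
$Z'=Z$. At $z$, the pole of $G'(h_i)$ has higher order than that of $G(h_i)$,
so $l_i(z)=0$. Since $z\notin\R$, this forces $l_i=0$. Then $\alpha_i=0$ too, a
contradiction.

\emph{Step 2: matching.} By Lemmas~\ref{lem:slice} and~\ref{lem:transfer}, we
may assume \eqref{eq:formal}, where $u$ is a constant plus
$\sum_{i=1}^n\alpha_i\sigma(h_i)$, with $\alpha_i\ne0$ and distinct
$h_i\in\cH$. Let $g_j\in\cH$ be the centers of the nondegenerate neurons of
$\theta$. Lemma~\ref{lem:coeff} with $\fm=1$ gives
\[
 u=\varphi_0+\sum_j\varphi_j,\qquad\varphi_j\in\cD\sigma(g_j),
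\]
where $\varphi_0$ is meromorphic on $\C$ with only real poles. This holds
outside a countable subset of an interval, hence on that interval by
continuity. Its $r$-th derivative is an identity of meromorphic functions on
$\C$. Lemma~\ref{lem:residue} now gives constants $A_j$ with
\[
 \sum_{i=1}^n\alpha_i\,(h_i')^{r-\tau}\,c(h_i(z))=\sum_jA_j\,c(g_j(z))
 \qquad(\operatorname{Im}z>0).
\]
The functions $c\circ h$, $h\in\cH$, are linearly independent, by
Lemma~\ref{lem:private} with $Z'=\{c\ne0\}$. So every $h_i$ is one of the
$g_j$, and $n\le n'$.

\emph{Step 3: boundedness.} Let $n=n'$. Then all neurons of $\theta$ are
nondegenerate and have distinct centers. Suppose that the largest monomial
$\fm$ in $s,a_1,\dots,a_n$ exceeds $1$. By \eqref{eq:formal} and
Lemma~\ref{lem:coeff}(i), $[\fm]s+\sum_j([\fm]a_j)\sigma(g_j)=0$, which
contradicts Step~1. So $\theta$ is finite, and the original sequence is bounded.

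\emph{Step 4: the manifold structure.} Assume (T). We argue as in
\cite[Section~4]{BGMP}. The map $\theta\mapsto u_\theta$ is smooth into
$\W^{\ell,p}$, because all derivatives of $u_\theta(x)$ are bounded on bounded
sets of $(\theta,x)$. Let $\theta$ be irreducible. By Lemma~\ref{lem:regular}
the differential at $\theta$ is injective. Its range is finite-dimensional and
hence complemented. So a small ball around $\theta$ is mapped diffeomorphically
onto an embedded submanifold of dimension $N$, contained in $\M_n$.

It remains to see that this submanifold is a neighborhood of $u_\theta$ in
$\M_n$. Let $u_{\theta_m}\to u_\theta$. By Step~3, $(\theta_m)$ is bounded. By
Lemma~\ref{lem:regular}, all its limit points equal $\theta$ up to permutations
and sign changes. After applying such symmetries, $\theta_m\to\theta$. Thus
$u_{\theta_m}$ eventually lies in the submanifold.
\end{proof}

\section{Conclusion}
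Identifiability and full rank do not make irreducible networks a manifold, even
for entire sigmoids arbitrarily close to tanh. With bounded inner parameters,
three neurons are the fewest that can diverge while converging to an
irreducible network of the same width. Six are the fewest that can converge to
irreducible networks of unbounded width. A pole excludes both phenomena, and
together with (T) it yields the full manifold theorem.

We have not characterized all activations for which the theorem holds.
Condition (P) does not cover the error function or $t/\sqrt{1+t^2}$, and we do
not claim that our counterexamples satisfy (T). It remains open whether
regularity suffices for activations definable in $\R_{\mathrm{an},\exp}$.

\appendix
\section{Proof of Proposition~\ref{prop:tails}}\label{sec:tails}

We use Hoischen's theorem \cite{Hoischen}: for $F\in C^\ell(\R)$ and a positive
continuous function $\eta$, there is an entire function $g$ with
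$|g^{(j)}-F^{(j)}|<\eta$ on $\R$ for $0\le j\le\ell$. If $F$ is real and odd
and $\eta$ is even, symmetrization makes $g$ odd and real on $\R$.

\begin{proof}
We may assume $\ell\ge1$, since the limits constructed below also hold for
smaller $\ell$. Let $(P_i)$ list the polynomials with rational coefficients and
positive derivative on $\R$, each infinitely often. They approximate every
smooth $\varphi$ with $\varphi'>0$ in $C^\ell$ on compact sets. To see this,
approximate $\sqrt{\varphi'}$ by a polynomial $Q$ and integrate $Q^2+\delta$
for small $\delta>0$.

Choose $B_i\to\infty$ rapidly, and put $I_i=[B_i-i,B_i+i]$. Using cutoff
functions, build a smooth odd function $f$ with $f'>0$ such that
$f'(t)=c_iP_i'(t-B_i)$ on $I_i$, and $f'(t)=\tanh't$ for all $t\ge0$ at
distance at least $1$ from every $I_i$. If the $B_i$ are large enough and the
$c_i>0$ small enough, then $f'-\tanh'$ is as small as we wish in $\Lone(\R)$
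and in $\W^{\ell,\infty}(\R)$. So we can arrange
$\|f-\tanh\|_{\W^{\ell,\infty}(\R)}<\eps/2$.

Apply Hoischen's theorem to $F=f-\tanh$, with an even $\eta$ such that
$\eta<f'$ and $\eta<\eps/(2\ell+2)$ on $\R$, and $\eta\le c_i/i$ on $I_i$. Then
$\|g\|_{\W^{\ell,\infty}(\R)}<\eps$, and $\sigma=\tanh+g$ is bounded and
strictly increasing. On $[-i,i]$, the derivatives up to order $\ell$ of
\[
 P_i(0)+\frac{\sigma(t+B_i)-f(B_i)}{c_i}-P_i(t)
\]
are bounded by $1/i$. Hence, for $\delta>0$, the function $\sigma(t)+\delta t$
is a limit of networks of width one, in $C^\ell$ on compact sets.

Let $u\in\M_n$, and use this approximation in place of its first neuron. It
follows that $u+\delta\,(w_1\cdot x+b_1)\,a_1$ lies in the closure of $\M_n$.
This function is unbounded on $\R^d$, so it is not a network. Letting
$\delta\to0$, we conclude as in Step~4 of the proof of
Theorem~\ref{thm:example} that $\M_n$ is not locally compact at $u$.
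\end{proof}

\end{document}
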